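# The parallel run time of MCMC with a learned surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a posterior involves an expensive model, the run time of Markov chain Monte Carlo (MCMC) on $k$ processors is governed by the number of rounds of model evaluations. Conrad, Davis, Marzouk, Pillai and Smith proposed that parallel chains build a common surrogate as they run. We determine how much time a shared surrogate can save in the worst case. Suppose that the surrogate, refined whenever it is wrong, can be wrong at most $D$ times, and that the proposal density is at most $e^H$ times the target density on its support. If $H$ and $\log D$ are $T^{o(1)}$, then $T$ Metropolis–Hastings steps can be simulated exactly in
$$T^{o(1)}\Big(T/k+\min\big\{T,\ D,\ \sqrt{T(1+D/k)}\big\}\Big)$$
expected rounds. If log-density errors up to $\delta$ are not counted as wrong, a term $\delta T$ is added inside the parentheses. No smoothness, convexity or mixing condition is needed. Conversely, when $T$ and $D$ exceed a fixed power of $\log(TDk)$, we construct finite problems with $\delta=0$ and mixing time at most $T$ on which every algorithm needs this many rounds to produce one approximate sample, with an inverse polylogarithmic factor in place of $T^{o(1)}$.

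## 1. Introduction

In many Bayesian inverse problems, almost all the cost of MCMC lies in evaluating a forward model. Extra processors are hard to use, because the place of each evaluation depends on the result of the last. Independent chains give more samples, but each must pass through its own burn-in [19].

Surrogates offer a way around this. Local approximation MCMC [7, 8] refines an approximation of the model while the chain runs. Conrad, Davis, Marzouk, Pillai and Smith [6] let several chains refine the same approximation. They proved that each chain remains ergodic, observed large reductions in wall-clock time, and argued that sharing should help during the transient phase too. They did not bound the run time. This leaves a basic question: given a surrogate of a certain complexity and $k$ processors, how fast can sampling be?

We answer this question up to subpolynomial factors, under the two conditions of Definition 1. The complexity of the surrogate is its *mistake bound* $D$ [15], and time is counted in rounds of model evaluations. Theorem 1 gives an algorithm that reproduces the sequential Metropolis–Hastings trajectory, seed for seed, with any surrogate rule as a black box. Theorem 2 gives a matching worst-case lower bound for all samplers, whether or not they use a Markov chain. For mixing time $T$, tolerance $\delta=0$, $H=T^{o(1)}$ and $\sqrt T\le D\le T$, there are three regimes, up to factors $T^{o(1)}$ and for $k$ polynomial in $T$:

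| Processors | Optimal number of rounds | Speedup |
|---|---|---|
| $k\le T/D$ | $T/k$ | linear in $k$ |
| $T/D\le k\le D$ | $\sqrt{TD/k}$ | proportional to $\sqrt k$ |
| $k\ge D$ | $\sqrt T$ | saturated |

The upper bound in the first regime is elementary. In the other two, the run finishes in fewer rounds than the surrogate may make mistakes. Many different mistakes must therefore be found at once, although the places where they occur are not known in advance. Reversibility makes this possible.

Our basic operation is prefetching, due to Brockwell [4], in which likely future proposals are evaluated ahead of time. Strid [22] and Angelino et al. [2] guide it with an approximate target. Grazzi and Zanella [10] prove a linear speedup with up to order $\sqrt d$ processors for random walk Metropolis on smooth log-concave targets in $\mathbb R^d$. Anari et al. [1] use recursive speculation for autoregressive and diffusion samplers, whose oracles are stronger than density evaluation. Pozza and Zanella [17] limit the gains of multiproposal kernels. Golowich, Moitra and Rohatgi [9] study how the size of a known class of targets affects the *sequential* cost of sampling from approximate counts. We know of no earlier characterization of parallel sampling time in terms of surrogate complexity.

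Section 2 describes the setting. Section 3 presents the algorithm and its run time, and Section 4 the lower bound. Pseudocode and proofs are in the appendices.

## 2. Review of surrogate MCMC and the cost model

Let $\Theta$ be a standard Borel space with a reference measure, and let $\pi\propto p$ be the target density, with support $\Theta_+=\{p>0\}$. An *evaluation* at $x$ returns the model output $\mathbf f(x)$, from which $p(x)$ is computed. A *round* consists of at most $k$ simultaneous evaluations. Other computation is not counted. All maps are assumed measurable.

The proposal density $q(x,y)$ is known and does not depend on $\mathbf f$. A step from $x\in\Theta_+$ reads a seed $(z,u)$. It uses $z$ to draw $y\sim q(x,\cdot)$, and it accepts $y$ if the independent uniform variable $u$ is below
$$\alpha(x,y)=\min\Big\{1,\frac{p(y)q(y,x)}{p(x)q(x,y)}\Big\}.$$
A starting point and a stream of independent seeds determine a trajectory.

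A *surrogate rule* maps each finite list $\mathcal S$ of pairs $(x,\mathbf f(x))$ to a function $\tilde p_{\mathcal S}\ge0$. Fix a tolerance $\delta\in[0,1]$. A point $x$ is a *mistake* for $\mathcal S$ unless
$$e^{-\delta}p(x)\le\tilde p_{\mathcal S}(x)\le e^{\delta}p(x).$$
To *refine* at $x$ is to append $(x,\mathbf f(x))$ to $\mathcal S$.

**Definition 1 (Run time assumptions).** There are known numbers $D\ge1$ and $H\ge0$ such that:

1. Starting from the empty list, every sequence of refinements, each at a mistake for the current list, has length at most $D$.
2. $q(x,y)\le e^H\pi(y)$ for all $x,y\in\Theta_+$.

The second condition holds with $H=\log(1/\min_{\Theta_+}\pi)$ on a finite space. It also holds, with $H=\log(\sup q/\inf\pi)$, for bounded proposals and targets bounded below, as on the compact spaces of [6].

The first condition covers both local and parametric surrogates.

* If $\log p$ is $1$-Lipschitz for some metric, the nearest-neighbor rule has $D$ at most the $\delta$-packing number of $\Theta$.
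* Suppose $\log p$ is uniformly within $\delta$ of one of $2^D$ known functions. Keep those within $\delta$ of all values in $\mathcal S$, and predict their median. Each mistake removes at least half of them, so the mistake bound is $D$. This is the halving rule [15]. With $\delta=0$ it applies to any class of $2^D$ targets.

For a family that is uniformly Lipschitz in $r$ bounded parameters, the second example gives $D=O(r\log T)$ at $\delta=1/T$, whatever the dimension of $\Theta$.

## 3. Sharing a surrogate across time scales

### 3.1. Windows, blocks and probes

Fix an integer $\ell\ge1$ with $\delta\ell\le1$. A **window** drafts up to $\ell$ steps from the current state, using the next seeds and using $\tilde p_{\mathcal S}$ in place of $p$ at the proposals. It evaluates all these proposals at once and replays the steps with the true values. It *commits* the true steps up to and including the first one whose proposal is a mistake or whose decision differs from the draft. If there is no such step, it commits them all. Later evaluations are discarded, and their seeds are returned to the stream. As in the coupling of [6], refinement never causes randomness to be redrawn.

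A **block** is a record of $\tau$ consecutive steps, including their proposals and decisions. Its *reversal* lists the steps in the opposite order, replaces each accepted move $x\to y$ by the accepted move $y\to x$, and leaves rejected steps unchanged. By detailed balance, a block started from $\pi$ has the same law as its reversal.

To *refine along* a block is to go through its proposals in order, refining at each mistake. A block is **hard** for $\mathcal S$ if doing this from $\mathcal S$, along the block or along its reversal, takes more than $\tau/\ell$ refinements. Hardness is invariant under reversal.

A **lazy sequence** from $x$ is a sequence of blocks $B_1,\dots,B_N$, the first started at $x$. Before each block, a fair coin declares it *kept* or *discarded*. The next block starts at the end of a kept block, or at the start of a discarded one. The kept blocks join into a Metropolis–Hastings trajectory.

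A **probe** with list $\mathcal S$ generates a lazy sequence by windows. Each block starts with a private copy of $\mathcal S$, which is refined at committed mistakes. The probe stops as soon as it finds that the current block is hard. This happens either inside the block or at its end, when the reversal is checked.

### 3.2. Training the shared surrogate

Probes move quickly until they meet a hard block. To remove hard blocks, we send out auxiliary probes called **scouts**. A scout's **trace** is its lazy sequence through the end of its first hard block, or the whole sequence if no block is hard. A **stage** refines the shared list along hard blocks of such traces, until new traces rarely contain a block that is hard for the refined list.

Each stage thus moves the first hard block of a typical lazy sequence to a later position. For a general process this might take $N$ stages. For a reversible chain we show that about $\sqrt N$ suffice.

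A scout that stops inside a hard block still has to complete it. This is the original simulation problem on a shorter time scale, and we solve it recursively. Each scale has its own shared list, which persists throughout the run. Appendix A gives the details.

### 3.3. Run time of the parallel algorithm

**Theorem 1 (Exact parallel simulation).** *Assume Definition 1, and let $T\ge2$ and $J,k\ge1$. Given $J$ starting points in $\Theta_+$ with independent seed streams, an algorithm on $k$ processors returns, almost surely, the first $T$ steps of the $J$ Metropolis–Hastings chains driven by those streams. Its expected number of rounds is at most*
$$\Omega\cdot\Big(\frac{JT}{k}+\delta T+\min\big\{T,\ D,\ \sqrt{T(1+D/k)}\big\}\Big),$$
*where, for an absolute constant $C$,*
$$\Omega=\Lambda^C\exp\big(C\sqrt{\log T\,\log\Lambda}\big),\qquad \Lambda=H+\log(8TDJ).$$
*In particular, $\Omega=T^{o(1)}$ when $\Lambda=T^{o(1)}$.*

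The chains share their surrogates, yet they are exactly independent and have no surrogate bias. For example, suppose $\Lambda=T^{o(1)}$, $\delta\le T^{-1/2}$, $J\ge D/\sqrt T$ and $k=J\lceil\sqrt T\rceil$. Then all $J$ chains finish in $T^{1/2+o(1)}$ expected rounds, using only $T^{o(1)}$ times the evaluations of running them separately.

## 4. Limits on every parallel sampler

A *problem* consists of $\Theta$, $q$, a starting point and a class $\mathcal P$ of possible targets, all known to the algorithm. A *sampler* for it is any randomized algorithm whose output is within $1/4$ of $\pi$ in total variation for every $p\in\mathcal P$. It may evaluate $p$ anywhere. Mixing times are taken at distance $1/4$, over starting points in $\Theta_+$.

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $T,D,k$ be positive integers, put $\lambda=\log(8TDk)$, and suppose $\min\{T,D\}\ge\lambda^C$. Then there is a problem on a finite space, with a symmetric proposal and $|\mathcal P|\le2^D$, such that:*

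1. *Every target has Metropolis mixing time at most $T$, and satisfies Definition 1 with mistake bound $D$, $\delta=0$ and $H\le C\lambda$.*
2. *Every sampler on $k$ processors needs, for some $p\in\mathcal P$, an expected number of rounds at least*
$$\lambda^{-C}\Big(\frac Tk+\min\big\{T,\ D,\ \sqrt{T(1+D/k)}\big\}\Big).$$

Applying Theorem 1 with $J=1$ and returning the last state gives the matching upper bound.

**Corollary 3 (Optimal exponent).** *Fix $v>0$ and $w\ge0$, and let $D=\lceil T^v\rceil$ and $k=\lceil T^w\rceil$. Consider problems with mixing time at most $T$ that satisfy Definition 1 for a known rule, with $\delta=0$ and $H\le\log^2T$. As $T\to\infty$, the worst-case optimal expected number of rounds is $T^{e+o(1)}$, where*
$$e=\max\Big\{1-w,\ \min\Big\{1,\ v,\ \frac{1+(v-w)_+}{2}\Big\}\Big\}.$$

**Remark 4 (Does the surrogate save evaluations?).** Our algorithm evaluates every proposal that it commits. The case $k=1$ of Theorem 2 shows that, under Definition 1 alone, no sampler can save more than a polylogarithmic factor, even when $D$ is polylogarithmic. What learnability guarantees is that evaluations can be made concurrently. The savings in total work reported in [6, 7] use further regularity of the model.

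## 5. Conclusions

Under Definition 1 with $\delta=0$ and small $H$, the mixing time, the mistake bound and the number of processors determine the worst-case parallel time of sampling, up to subpolynomial factors. With enough processors, a shared surrogate reduces burn-in to about its square root without changing the trajectory.

The results have limits. The factor $\Omega$ is large at practical values of $T$, and its dependence on $H$ is not optimized. We count only model evaluations and report no numerical experiments. The hard problems are discrete constructions, so particular smooth families may be much easier. We do not know whether $\Omega$ can be made polynomial in $\Lambda$.

## Appendix A. Complete algorithm description

With $C_0$ a sufficiently large absolute constant, set
$$s=\Big\lceil\sqrt{\log T/\log\Lambda}\,\Big\rceil,\qquad n=\lceil T^{1/s}\rceil,\qquad \tau_j=n^j,\qquad N=4n,$$
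$$A=\lceil C_0\sqrt n\,\Lambda\rceil,\qquad \eta=\frac1{16A},\qquad L=\Big\lceil\frac1\eta\log\frac{D+1}{\eta}\Big\rceil .$$
Then $T\le\tau_s\le2^sT$. Probes at level $j\in\{1,\dots,s\}$ use $N$ blocks of length $\tau_{j-1}$. The shared lists $\mathcal S_1,\dots,\mathcal S_s$ start empty and are never reset.

When a probe extends a given path, its kept blocks read that path's seed stream. Every discarded block, and every block of a scout, has a fresh stream. We evaluate the starting points, call Extend$(s,\cdot)$ on the $J$ chains, and truncate the results to $T$ steps.

```
procedure Extend(j, paths)              ▷ adds at least τ_j steps to each path
  if j = 0: make one step on every path, simultaneously; return
  while some paths have gained fewer than τ_j steps:             ▷ a "sweep"
      E ← the list of current end points of these paths
      for a = 1, …, A: Stage(j, E)
      run one probe with S_j from each of these paths, simultaneously,
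          and append the committed steps of its kept blocks

procedure Stage(j, E)
  S° ← S_j;  streak ← 0
  for i = 0, 1, 2, …:                                            ▷ a "batch"
      start 2^i L scouts at independent uniform entries of E
      run their probes with S°, simultaneously
      complete their unfinished hard blocks by one call Extend(j−1, ·),
          truncating each to τ_{j−1} steps
      for each scout in turn:
          if its trace contains a block that is hard for S_j:    ▷ an "update"
              refine S_j along the first such block, in a hard orientation
              streak ← 0
          else: streak ← streak + 1;  if streak = L: return
```

## Appendix B. Proofs of the main results

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

### B.1. Records of reversible chains

An index is a *record* of a real sequence if its term strictly exceeds all earlier terms. The first index counts as a record. The next lemma uses the ladder decomposition familiar from fluctuation theory [21]. It plays the role that the Carne–Varopoulos bound [16, Chapter 13] plays for graph distance, but applies to an arbitrary function.

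**Lemma B.1.** *Let $(Y_t)$ be a stationary reversible Markov chain with law $\nu$, and let $\rho$ be a real function. For integers $N\ge2$, $r\ge1$ and $m\ge er\sqrt N$, the probability that $\rho(Y_0),\dots,\rho(Y_{N-1})$ has more than $m$ records is at most $e^{1-r}\sqrt N$.*

*Proof.* Put $\beta=1-1/N$ and $\sigma=\inf\{t\ge1:\rho(Y_t)>\rho(Y_0)\}$. For $\varphi\ge0$, define
$$\mathsf K\varphi(y)=\mathbb E_y[\beta^\sigma\varphi(Y_\sigma);\sigma<\infty],\qquad \mathsf U=\sum_{i\ge0}\mathsf K^i .$$
By the strong Markov property, $\mathsf U\varphi(y)=\sum_t\beta^t\,\mathbb E_y[\varphi(Y_t);\ t\text{ is a record}]$. Reversing time shows that its adjoint with respect to $\nu$ is
$$\mathsf U^*\varphi(y)=\sum_{t\ge0}\beta^t\,\mathbb E_y\big[\varphi(Y_t);\ \rho(Y_i)<\rho(Y_0)\text{ for }1\le i\le t\big].$$

Extend the chain to negative times. Given $Y_0$, its past and future are independent and identically distributed. Hence
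$$\|\mathsf U^*\varphi\|_2^2=\sum_{i,j\ge0}\beta^{i+j}\,\mathbb E\big[\varphi(Y_{-i})\varphi(Y_j);\ 0\text{ is the unique maximizer of }\rho(Y_\cdot)\text{ on }[-i,j]\big].$$
Shift time by $i$. For fixed $t=i+j$, the events "$i$ is the unique maximizer on $[0,t]$" are disjoint. The sum is therefore at most
$$\sum_t\beta^t\,\mathbb E[\varphi(Y_0)\varphi(Y_t)]\le N\|\varphi\|_2^2 .$$
So $\|\mathsf U\|\le\sqrt N$ on $L^2(\nu)$.

Since $\mathsf K$ preserves nonnegativity, $\mathsf U^{r+1}1\ge\binom{m+r}{r}\mathsf K^m1\ge(m/r)^r\,\mathsf K^m1$. The probability in question is at most
$$\beta^{-(N-1)}\langle1,\mathsf K^m1\rangle\le e\,(r/m)^rN^{(r+1)/2}\le e^{1-r}\sqrt N.\qquad\blacksquare$$

**Lemma B.2.** *Let $\rho$ be a reversal-invariant function of blocks of length $\tau\le\tau_s$. Let $B_1,\dots,B_N$ be a lazy sequence from any $x\in\Theta_+$. Then $\rho(B_1),\dots,\rho(B_N)$ has more than $A$ records with probability at most $1/8$.*

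*Proof.* First let the starting point have law $\pi$, and let $\nu$ be the law of $B_1$. Let $Y_i$ be $B_i$ or its reversal, according to an independent fair coin, so that $\rho(Y_i)=\rho(B_i)$.

The sequence $(Y_i)$ is Markov. From a block $\omega$, it draws one of the two end points $z$ uniformly, with kernel $E(\omega,dz)$. It then draws a randomly oriented block from $z$, with kernel $M(z,d\omega)$. Reversal invariance of $\nu$ gives
$$\pi(dz)M(z,d\omega)=\nu(d\omega)E(\omega,dz).$$
Thus $(Y_i)$ is one component of a two-component Gibbs sampler. It is stationary and reversible, so Lemma B.1 applies.

Now start from $x$. Let $\kappa$ be the first index such that $B_{\kappa-1}$ is kept and contains an accepted step. The blocks before $\kappa$ are the initial terms of an i.i.d. sequence, whose $i$th term is a record with probability at most $1/i$. They contribute at least $A/2$ records with probability at most $2(1+\log N)/A\le1/16$.

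By Definition 1(2), the sub-probability law of an accepted move from $x$ is at most $e^H\pi$, and later steps preserve this bound. Sum over the block and the step at which the relevant first acceptance occurs. The law of the start of $B_\kappa$, restricted to $\{\kappa\le N\}$, is then at most $N\tau e^H\pi$.

A record at an index $\ge\kappa$ is also a record of the sequence begun at $\kappa$. Take $r=\lceil H+\log(16e\tau N^{3/2})\rceil=O(\Lambda)$. For large $C_0$ we have $A/2\ge\lceil er\sqrt N\rceil$. By the strong Markov property and Lemma B.1, more than $A/2$ such records occur with probability at most $N\tau e^H\cdot e^{1-r}\sqrt N\le1/16$. $\blacksquare$

### B.2. Proof of Theorem 1

Every committed step is the true step determined by the current state and the next seed of the relevant stream. Every returned path is therefore the sequential trajectory.

The control flow and the lists depend only on committed seeds, the coins, and the choices of starting entries. Uncommitted seeds affect only the locations of discarded evaluations. We call the former data the *history*. Given the history, the uncommitted parts of all streams are still independent streams of i.i.d. seeds.

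**Lemma B.3.** *If a sweep starts with $m$ unfinished paths, then, given the history, the expected number unfinished after it is at most $3m/8$.*

*Proof.* Let $\mathcal S^a$ be the list $\mathcal S_j$ at the start of stage $a$, and $\mathcal S^{a+1}$ the list at its end. Given the history at the start of that stage, its traces are i.i.d. with some law $\mu_a$. Indeed, since the recursive calls are exact, a trace is a function only of $\mathcal S^a$ and of the scout's own starting point, coins and seeds.

Let $\mathrm{err}_a(\mathcal S)$ be the $\mu_a$-probability that a trace contains a block that is hard for $\mathcal S$. We use the standard conversion of a mistake bound into an error bound [3]. The stage passes through at most $D+1$ lists, each determined by earlier traces. A list with error above $\eta$ survives the next $L$ traces with probability at most $e^{-\eta L}$. Hence
$$\mathbb E\,\mathrm{err}_a(\mathcal S^{a+1})\le\eta+(D+1)e^{-\eta L}\le2\eta. \tag{1}$$

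Let $B_1,\dots,B_N$ be a lazy sequence from a uniform entry of $E$, independent of the training. Let $t_a$ be the index of its first block that is hard for $\mathcal S^a$, with $t_a=\infty$ if there is none. By (1), outside an event of probability at most $2A\eta=1/8$, each $a\le A$ satisfies either $t_{a+1}>t_a$ or $t_a=t_{a+1}=\infty$. If in addition $t_{A+1}<\infty$, then
$$t_1<t_2<\dots<t_{A+1}\le N. \tag{2}$$

Define
$$\rho(\omega)=\max\{a\le A+1:\ \omega\text{ is hard for }\mathcal S^a\},\qquad\max\emptyset=0 .$$
This function is reversal invariant and independent of $(B_i)$. Under (2) we have $\rho(B_{t_a})\ge a$. No earlier block is hard for any $\mathcal S^{a'}$ with $a'\ge a$, so all earlier blocks have $\rho<a$. Thus (2) produces $A+1$ records. Lemma B.2 now gives $\mathbb P(t_{A+1}<\infty)\le1/4$.

By symmetry and Chebyshev's inequality, fewer than $n$ of the $4n$ blocks are kept with probability at most $n/(2(n+1)^2)\le1/8$. A probe with no hard block and at least $n$ kept blocks finishes its path. Finally, the probe of a uniformly chosen unfinished path follows a lazy sequence with the law just considered. $\blacksquare$

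For now, allow unlimited processors, and call one set of simultaneous evaluations a *parallel step*.

**Lemma B.4.** *Given the history, a probe at level $j$ uses at most $32\tau_j$ evaluations in expectation. A group of $m$ simultaneous probes takes at most $36\tau_j/\ell+8n+\log m$ parallel steps in expectation.*

*Proof.* Write $\tau=\tau_{j-1}$. Call a step a *near tie* if $|u-\alpha(x,y)|\le2\delta$, which has conditional probability at most $4\delta$. Until a window meets a mistake, the drafted and true acceptance probabilities are within a factor $e^{2\delta}$ of each other, and so differ by at most $2\delta$. A wrong decision is then possible only at a near tie.

If $X$ counts the near ties among at most $t$ steps, then $\mathbb EX\le4\delta t$ and $\mathbb Ee^X\le e^{7\delta t}$. By Jensen's inequality, $m$ such counts satisfy
$$\mathbb E\max_{i\le m}X_i\le7\delta t+\log m. \tag{3}$$

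Within a block, at most $\tau/\ell$ windows reach full length, at most $\tau/\ell+1$ end at a mistake, and at most one ends with the block. All others end at near ties. A probe therefore has at most $N(2\tau/\ell+2)+X$ windows, with $t=N\tau$. Each window uses at most $\min\{\ell,\tau\}$ evaluations. Both claims follow from $\delta\le1/\ell$ and $N\tau=4\tau_j$. $\blacksquare$

*Counting calls.* Consider a stage with $u$ updates in total. Until it stops, it has examined fewer than $L(u+1)$ traces. Batch $i$ is therefore launched only if $2^i\le u+1$. So the stage launches at most $2L(u+1)$ scouts, in at most $B=1+\log_2(D+1)$ batches.

Every batch and every call of Extend has size at most $m_*=\max\{J,L(D+1)\}$. By Lemma B.3, a call on $m$ paths has in expectation at most $V=3+\log_2m_*$ sweeps, and at most $2m$ probes of its own paths. By induction on $j$, every call halts almost surely. Put
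$$F=VAB=O(\sqrt n\,\Lambda^3).$$
The expected number of calls at level $j$ is at most $F^{s-j}$.

*Parallel steps.* A sweep runs at most $AB+1$ groups of probes at its own level. By Lemma B.4, the expected number of parallel steps is at most
$$F^s+\sum_{j=1}^s2F^{s-j+1}\big(36\tau_j/\ell+8n+\log m_*\big). \tag{4}$$

*Evaluations.* Each update makes more than $\tau_{j-1}/\ell$ refinements of $\mathcal S_j$, all at mistakes. Since $\mathcal S_j$ is never reset, the *entire run* has at most $D\ell/\tau_{j-1}$ updates at level $j$. The expected number of scouts at that level is thus at most
$$2L\big(D\ell/\tau_{j-1}+F^{s-j+1}\big).$$
Charge to each scout its own probe, and also the probes (or the single step, if $j=1$) that extend its unfinished block at level $j-1$. On average this is at most $32\tau_j+64\tau_{j-1}\le64\tau_j$ evaluations. Apart from the $J$ starting points, the expected number of evaluations is therefore at most
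$$64J\tau_s+128L\sum_{j=1}^s\big(nD\ell+F^{s-j+1}\tau_j\big). \tag{5}$$

*Combining the bounds.* We have
$$F^s\le(C\Lambda^3)^s\sqrt T,\qquad F^{s-j+1}\tau_j\le(C\Lambda^3)^s\sqrt n\,T,\qquad L=O(\sqrt n\,\Lambda^2).$$
Put $\Omega_0=(C\Lambda^3)^{s+1}n^2$. Then (4) is at most $\Omega_0(\sqrt T+T/\ell)$, and (5) is at most $\Omega_0(JT+D\ell)$. Our choice of $s$ gives $\log\Omega_0=O(\log\Lambda+\sqrt{\log T\log\Lambda})$.

A parallel step with $W$ evaluations takes at most $1+W/k$ rounds. The expected number of rounds is therefore
$$O(\Omega_0)\Big(\sqrt T+\frac T\ell+\frac{JT+D\ell}{k}\Big).$$
If $Tk\ge D$, take $\ell=\lfloor\min\{\sqrt{Tk/D},1/\delta\}\rfloor\ge1$. This gives
$$O(\Omega_0)\Big(\frac{JT}k+\delta T+\sqrt{T(1+D/k)}\Big). \tag{6}$$

*The other two terms of the minimum.* Direct simulation takes $O(T+JT/k)$ rounds. This gives the term $T$, and it also covers the cases $Tk<D$ and $J>k$.

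For the term $D$, let $J\le k$. Advance all chains by windows of length $\ell'=\lfloor k/J\rfloor$, using one common list. After each round, refine at one committed mistake, if there is any. At most $D$ rounds contain a committed mistake. In every other round, each unfinished chain advances $\ell'$ steps, finishes, or meets a near tie. By (3), the expected number of rounds is $O(D+JT/k+\delta T+\log J)$.

Using whichever of these two methods and (6) has the smallest bound proves the theorem. $\blacksquare$

### B.3. Proof of Theorem 2

We hide a graph behind random vertex names, as Childs et al. [5] did, and encode it in a target density.

*Instances.* Let $G$ be a connected Cayley graph of degree $d\le6$, rooted at the identity, and let $1\le\Delta\le T$. Let $b$ be the least integer with $2^b\ge200(kT+1)|G|$. A random instance is made by the following independent choices.

* The root is named $0^b$. The other vertices receive distinct, uniformly random, nonzero $b$-bit names.
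* Each vertex has $d$ groups of $\Delta$ *ports*. Its edges are assigned to the groups by a uniform bijection.
* Within each group, the edge occupies a uniformly random port.

Code each pair (string, port) by $h=b+\lceil\log_2(d\Delta)\rceil$ bits. A state is a triple $(\xi,i,w)$, where $\xi\in\{0,1\}^b$, $i$ is a port, and $w$ is a binary word of length at most $h$. Set $p(\xi,i,w)=1$ if $\xi$ names a vertex and one of the following holds:

* $w$ is empty;
* port $i$ is occupied, and $w$ is a prefix of the code of the other end of its edge.

Otherwise set $p=0$. Evaluations return only $p$. The starting state is $(0^b,1,\emptyset)$.

The proposal tries each of five moves with probability $1/10$:

1. resample $i$ uniformly, if $w$ is empty;
2. append $0$ to $w$;
3. append $1$ to $w$;
4. delete the last bit of $w$;
5. if $w$ is the code of $(\xi',i')$, go to $(\xi',i',\mathrm{code}(\xi,i))$.

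With the remaining probability, or if the move is undefined, it stays put. This proposal is symmetric and does not depend on the instance.

**Lemma B.5.** *Every instance gives equal mass to all vertex names, has $H\le2h+1$, and has mixing time $O(h^3\Delta\,\mathrm{diam}(G)^2)$.*

*Proof.* Each name carries $d(\Delta+h)$ states of $\Theta_+$, and $|\Theta|\le2^{2h+1}$. This gives the first two claims.

Each edge $e$ of $G$ becomes a path of $2h+1$ links between two port states. For a function $\varphi$, let $\bar\varphi(v)$ be its average over the port states $(v,i,\emptyset)$. The Dirichlet form is $\mathcal E/(10|\Theta_+|)$, where
$$\mathcal E=\sum_{v,i}\big(\varphi(v,i,\emptyset)-\bar\varphi(v)\big)^2+\sum_{\text{links}}(\nabla\varphi)^2 .$$
For $e=vv'$, let $\mathcal E_e$ collect the terms of its links and of its two ports, so that $\sum_e\mathcal E_e\le\mathcal E$. By Cauchy–Schwarz, $(\bar\varphi(v)-\bar\varphi(v'))^2\le(2h+3)\mathcal E_e$. The same bound holds for $(\varphi(x)-\bar\varphi(v))^2$ when $x$ lies on that path.

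A Cayley graph of bounded degree satisfies $\sum_v(\psi(v)-c)^2\le C\,\mathrm{diam}(G)^2\sum_e(\nabla\psi)^2$, where $c$ is the mean of $\psi$ [14, Chapter 13]. Applying this to $\psi=\bar\varphi$ gives
$$\sum_{x\in\Theta_+}(\varphi(x)-c)^2\le C\big(h^2+(\Delta+h)\,h\,\mathrm{diam}(G)^2\big)\mathcal E .$$
So the relaxation time is $O(h^2\Delta\,\mathrm{diam}(G)^2)$. The chain is lazy, so its mixing time is larger by a factor $O(\log|\Theta_+|)=O(h)$ at most [14, Chapter 12]. $\blacksquare$

*Masked runs.* We allow a stronger query $(\xi,i)$, which returns "not a name", "empty", or the name and port at the other end of the edge. It determines $p(\xi,i,w)$ for all $w$.

Fix a deterministic algorithm with $R\le T$ rounds and $Q=kR$ queries, ordered within each round. A name is *revealed* if it is the root's name or was returned in an earlier round. In the *masked run*, every query to an unrevealed string is answered "not a name". A *guess* is a query or output that uses a true but unrevealed name. If the masked run has no guess, it coincides with the true run. A *discovery* is a query that exposes an edge for the first time.

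**Lemma B.6.** *In the masked run on a random instance, a guess occurs with probability at most $0.01$, and the expected number of discoveries is at most $4Q/\Delta$. Every revealed vertex is joined to the root by at most $R$ discovered edges.*

*Proof.* Given the masked transcript and the identities of the revealed vertices, the other names are uniform among the unused strings. A union bound gives guess probability at most $(Q+1)|G|/(2^b-|G|)\le0.01$.

Consider a query to a group whose occupied port is unknown. If the group has had fewer than $\Delta/2$ earlier unmasked queries, the query is a discovery with conditional probability at most $2/\Delta$. At most $2Q/\Delta$ groups receive $\Delta/2$ or more queries, and each group yields at most one discovery. This gives the second claim. The third follows by induction on rounds. $\blacksquare$

*A graph with a hidden coordinate.* The construction of Lubotzky, Phillips and Sarnak [13], with the prime $5$, gives the following. For every integer $\gamma\ge1$ there is a finite group $\mathfrak G$ with generators $g_1,g_2,g_3$ whose 6-regular Cayley graph has girth greater than $2\gamma$ and diameter $\varrho=O(\gamma)$. Take $\gamma=\lceil\log_5(100(kT+1)^2)\rceil=O(\lambda)$.

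For $1\le R\le T$, choose a prime $M$ between $100\lceil\varrho\sqrt R\rceil$ and twice that number. Let $G_R$ be the Cayley graph of $\mathfrak G\times\mathbb Z_M$ with generators $(g_i,1)^{\pm1}$. Its girth also exceeds $2\gamma$. Call a vertex *far* if its second coordinate has circular distance at least $M/4$ from zero. At least a fraction $0.49$ of the vertices are far.

**Lemma B.7.** *The graph $G_R$ is connected, with diameter $O(\lambda^2\sqrt R)$. In an $R$-round masked run on a random instance of $G_R$, the output is a revealed far vertex with probability at most $0.02$.*

*Proof.* In the Cayley graph of $\mathfrak G$, the fundamental closed walks of a breadth-first tree have length at most $2\varrho+1$, and they generate all closed walks at the identity. The exponent sum is additive and is nonzero on the closed walk $g_1^{\mathrm{ord}(g_1)}$. So some fundamental walk has exponent sum $c$ with $0<|c|\le2\varrho+1<M$. It represents $(1,c)$, which generates the factor $\mathbb Z_M$. Hence $G_R$ is connected and $\mathrm{diam}(G_R)\le\varrho+M(2\varrho+1)$.

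Compare the masked run with an ideal run on the infinite 6-regular tree, where every discovery returns a fresh uniform name and a uniform port. Map the explored tree into $G_R$ by sending each new edge to a uniformly chosen edge at the image of its parent, among those not already used by that tree vertex. The two runs can be coupled to agree as long as this map is injective. In the ideal run, the answers are independent of the choices defining the map. We may therefore condition on the explored tree and the output.

Two tree vertices at distance at most $2\gamma$ have different images, by the girth bound. If they are farther apart, one of them lies more than $\gamma$ edges below their last common ancestor. Given the image of the rest of the path between them, its last $\gamma$ edges are uniform over $5^\gamma$ non-backtracking continuations, whose end points are distinct. So injectivity fails with probability at most $(Q+1)^25^{-\gamma}\le0.01$.

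A revealed output has depth $t\le R$, and the path to it maps to a uniform non-backtracking walk. Its second coordinate is $\varepsilon_1+\dots+\varepsilon_t$ modulo $M$, where the signs satisfy $\mathbb E\varepsilon_i\varepsilon_j=5^{-|i-j|}$. The sum has second moment at most $3R/2$. It reaches $M/4$ in absolute value with probability at most $24R/M^2\le0.01$. $\blacksquare$

*Reduction to finding a set.* Suppose that each target in a class has a designated set of mass at least $0.49$. Suppose also that, under some distribution on the class, every deterministic $R$-round algorithm outputs a point of that set with probability at most $0.1$.

A sampler outputs such a point with probability at least $0.24$. Fixing its random bits and truncating it after $R$ rounds shows that it runs longer than $R$ rounds with probability at least $0.14$. On some target, its expected number of rounds is therefore at least $(R+1)/10$.

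We apply this three times. In each case $h=O(\lambda)$. The constant $C_1$ is large, and the constant in the hypothesis $\min\{T,D\}\ge\lambda^C$ is chosen after it.

**(a) The term $T/k$.** Let $G$ be a single edge, $\Delta=\lfloor T/\lambda^{C_1}\rfloor$ and $R=\lfloor\Delta/(100k)\rfloor$. Designate the states of the non-root vertex. There are at most $2^{2h}\le2^D$ instances, each with mixing time at most $T$. By Lemma B.6, the success probability is at most $0.01+4Q/\Delta\le0.05$. The lower bound is $\Delta/(1000k)$.

**(b) The term $\min\{D,\sqrt T\}$.** Put $M'=\lfloor\min\{D,\sqrt T\}/\lambda^{C_1}\rfloor\ge1$. Let $G$ be a cycle of length $4M'$, with $\Delta=1$ and $R=M'-1$. Designate the states of the vertices at distance at least $M'$ from the root. There are at most $2^{4M'(b+1)}\le2^D$ instances, each with mixing time at most $T$. Success requires a guess, so the lower bound is $M'/10$.

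**(c) The term $\min\{T,\sqrt{TD/k}\}$.** Put $R=\lfloor\min\{T,\sqrt{TD/k}\}/\lambda^{C_1}\rfloor$. If $R=0$, case (b) already covers this term. Otherwise take $G=G_R$, and designate the states of the far vertices. By Lemmas B.5 and B.7, the mixing time is at most $C_2\lambda^7\Delta R$ for an absolute $C_2\ge1$. Choose
$$\Delta=\Big\lfloor\frac{T}{C_2\lambda^7R}\Big\rfloor\ge1,\qquad K=\Big\lfloor\frac{400Q}{\Delta}\Big\rfloor=O(\lambda^{7-2C_1}D).$$
Call an instance *lucky* for an algorithm if the masked run has a guess, has more than $K$ discoveries, or outputs a revealed far vertex. By Lemmas B.6 and B.7 and Markov's inequality, a random instance is lucky with probability at most $0.04$. The true run can succeed only on a lucky instance.

It remains to reduce the class to $2^D$ instances. Luck depends only on what the algorithm does after masked transcripts with at most $K$ discoveries. For a given algorithm, such a transcript is specified by its number of rounds and by the indices and answers of its discoveries, since all other answers can be deduced. There are at most
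$$\mathcal N=(R+1)(Q2^h+1)^K$$
such specifications, and each allows at most $2^{hk}$ actions. So all deterministic algorithms together define at most $2^{hk\mathcal N}$ distinct sets of lucky instances.

Draw $2^D$ instances independently. By Hoeffding's inequality [11], a given lucky set contains more than a fraction $0.1$ of them with probability at most $\exp(-0.0072\cdot2^D)$. We have $\log(hk\mathcal N)=O((K+1)\lambda)$, so our choice of constants ensures $hk\mathcal N<0.007\cdot2^D$. By a union bound, some draw works for all algorithms at once. Take this draw as $\mathcal P$, with its empirical distribution. The lower bound is $(R+1)/10$.

In all three cases, the halving rule gives Definition 1(1) with $\delta=0$, and Lemma B.5 gives $H=O(\lambda)$. Finally,
$$\min\big\{T,D,\sqrt{T(1+D/k)}\big\}\le\min\{D,\sqrt T\}+\min\{T,\sqrt{TD/k}\}.$$
The problem with the largest of the three lower bounds proves the theorem. $\blacksquare$

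*Further attribution.* Training in stages on the states that a predictor reaches is familiar from imitation learning [20]. The round-by-round argument in Lemma B.6 is the usual one for pointer chasing [18]. Shrinking a class by random sampling, as in (c), resembles Newman's argument for reducing randomness [12].
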